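# Geometric Separation of Crowded Configurations using a Wavelet-Shearlet Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Kutyniok proved that $\ell_1$ minimization over a wavelet frame and a curvelet or shearlet frame asymptotically separates finitely many point singularities from a curve singularity. Astronomical images, however, contain very many singularities. We ask how many the same procedure can separate at a given scale $2^{-j}$. For smooth band-limited Parseval frames, we show that it separates $2^{(2-\varepsilon)j}$ independently placed points from $2^{(3/2-\varepsilon)j}$ independently placed, uniformly smooth curves, provided the positions have bounded probability densities and the orientations are uniform. With high probability, and simultaneously for all amplitudes and signs, the $L^2$ error is $O(2^{-Nj})$ times the total mass, for every $N$. Both exponents are optimal when the amplitudes are arbitrary and the mass along a curve may vary over lengths $2^{-j/2}$. For the standard frames, cluster coherence cannot certify clusters this large. We replace it by a direct probabilistic bound on the joint concentration.

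## 1. Introduction

Maps of the distribution of galaxies show clusters and filaments superimposed, and one would like to split such a map into one image of each kind. Donoho and Kutyniok [5, 6] explained why $\ell_1$ minimization in a combined dictionary can do this. In their model a fixed finite set of points and one curve are observed at finer and finer scales, and the relative separation error tends to zero.

In a survey the situation is different. The resolution is given, and the number of objects is large. One needs to know how crowded the image may be before separation fails.

We answer this question, up to an arbitrarily small loss in the exponents, for objects placed independently at random. The minimization problem is left unchanged. It succeeds until the points almost fill the pixels and the curves almost fill the cells of phase space.

### 1.1 Singularities and Sparsity

At scale $2^{-j}$, an image on a bounded region has about $2^{2j}$ degrees of freedom. A point singularity occupies a bounded number of significant wavelet coefficients. A smooth curve of unit length occupies about $2^{j/2}$ curvelet or shearlet coefficients. This count suggests the capacities
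$$2^{2j}\ \text{points}\qquad\text{and}\qquad 2^{3j/2}\ \text{curves}.$$
We will prove that these exponents are the right ones.

### 1.2 Minimum $\ell_1$ Decomposition and Earlier Work

The coherence-based analysis of $\ell_1$ decomposition in two bases goes back to Donoho and Huo [4]. For points and curves, [5, 6] introduced *cluster coherence*, which takes the arrangement of the significant coefficients into account. Later work treats thresholding [12], three dimensions [10, 11], $\alpha$-shearlets [3], and additional components and inpainting [2]. Superpolynomial decay of the coefficients outside the clusters already appears in [2]. These papers fix the configuration as $j\to\infty$, and they rest on cluster coherence.

That tool has a built-in limit. For the standard frames it cannot certify a cluster of more than $O(2^{7j/4})$ coefficients (Proposition 3). In the count above, this corresponds to $2^{7j/4}$ points or $2^{5j/4}$ curves.

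In finite dimensions, Candès and Romberg [1] and Tropp [15] showed that random supports allow much larger sparsity than coherence guarantees. They consider exactly sparse expansions with random signs. Here the frames may be redundant, the coefficients are neither exactly sparse nor independent, and the signs are arbitrary. We therefore use symmetrization and the contraction principle, a technique that Talagrand [14] used to sample subspaces of $L^1$.

### 1.3 A Geometric Separation Problem

Fix constants $A,A_0,A_1,\dots$, and let $\mathbb T$ be either the circle $\mathbb R/\mathbb Z$ or the interval $[0,1]$. A *curve* is a smooth map $\tau$ from $\mathbb T$ into the disc $|x|\le A$ with
$$|\tau'|\ge 1/A,\qquad |\tau^{(k)}|\le A_k\quad(k\ge1).$$
A *density at scale $j$* is a smooth real function $\rho$ on $\mathbb T$, supported in $(0,1)$ in the interval case, with
$$|\rho^{(k)}|\le A_k2^{jk/2}\qquad(k\ge0).\tag{1}$$
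We observe $f=\mathcal P+\mathcal C$, where
$$\mathcal P=\sum_i a_i\,|x-x_i|^{-3/2},\qquad \mathcal C=\sum_i b_i\int_{\mathbb T}\rho_i(t)\,\delta_{\tau_i(t)}\,dt .$$
Here $|x_i|\le A$, the amplitudes $a_i,b_i$ are real, and $M=\sum|a_i|+\sum|b_i|$ is the *total mass*.

Among these objects, $n$ points are independent random points and $n'$ curves are independent random curves. The two families may depend on each other. At most $n_0$ further points and curves are arbitrary.

For a unit vector $e$, let $D_{j,e}$ be the matrix with $D_{j,e}e=2^je$ and $D_{j,e}e^\perp=2^{j/2}e^\perp$. A curve $\tau$ *passes through the box* $(x,e)$ if, for some $t$,
$$|D_{j,e}(\tau(t)-x)|\le1\quad\text{and}\quad|\langle\tau'(t),e\rangle|\le2^{-j/2}.$$

**Definition 1.** The random objects have *occupancy at most $p$* at scale $j$ if, for all $x$ and $e$,
$$\sum_{i\le n}\mathbb P\big(|x_i-x|\le2^{-j}\big)\le p,\qquad \sum_{i\le n'}\mathbb P\big(\tau_i\text{ passes through }(x,e)\big)\le p .$$

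The main example is the *uniform model*. In it, the points have uniformly bounded probability densities. Each curve arises from a deterministic curve by a uniformly random rotation, followed by an independent random translation with uniformly bounded density.

### 1.4 Two Geometric Frames

We use two real Parseval frames of $L^2(\mathbb R^2)$: a wavelet frame $\Phi_1=(\psi_\lambda)$ and a directional frame $\Phi_2=(\gamma_\eta)$. Each may contain coarse elements with spectra in a fixed ball, which will play no role.

Every other element $\phi_\lambda$ has an integer scale $j_\lambda$ and a position $x_\lambda$. A directional element also has a direction $e_\lambda$. Put $D_\lambda=2^{j_\lambda}I$ for wavelets and $D_\lambda=D_{j_\lambda,e_\lambda}$ for directional elements. We assume the following.

- **Localization.** We have $\hat\phi_\lambda(\xi)=(\det D_\lambda)^{-1/2}\beta_\lambda(D_\lambda^{-1}\xi)e^{-i\langle x_\lambda,\xi\rangle}$, where the derivatives of $\beta_\lambda$ of each order are bounded uniformly in $\lambda$. On the support of $\beta_\lambda$ we have $1/A\le|\zeta|\le A$, and in the directional case also $|\langle\zeta,e_\lambda\rangle|\ge1/A$.
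- **Spacing.** At scale $j$, each disc of radius $2^{-j}$ contains the positions of at most $A$ wavelets. Each arc of length $2^{-j/2}$ contains at most $A$ directions. For each direction $e$, each ellipse $\{|D_{j,e}(\cdot-x)|\le1\}$ contains the positions of at most $A$ elements of that scale and direction.

With $C^\infty$ windows, radial wavelets and orthonormal Meyer wavelets have these properties. So do curvelets [7] and the smooth Parseval shearlets of [9]. The directional conditions are a band-limited version of the parabolic molecule conditions [8]. Both dictionaries of [5], in their smooth versions, are thus treated at once.

The filters are $\hat F_j(\xi)=\hat F(2^{-j}\xi)$, where $\hat F\in C_c^\infty(\mathbb R^2\setminus\{0\})$ is real and even, and $\sum_j\hat F_j^2=1$ away from $0$. We write $g_j=F_j\star g$, so that
$$f_j=\mathcal P_j+\mathcal C_j .$$
Let $\Lambda_j$ and $\Delta_j$ be the sets of wavelet and directional indices whose spectra meet the support of $\hat F_j$. Their scales are $j+O(1)$.

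Throughout, $j$ is large. Implied constants depend only on the frames, the filter, the constants $A,A_k$, and the parameters $N,\varepsilon$.

### 1.5 Outline

Section 2 recalls the $\ell_1$ separation principle and proves an inequality for random clusters. Section 3 applies both to points and curves. It contains the separation theorem (Theorem 1), its specialization to the uniform model (Corollary 1), and the optimality of the exponents (Theorem 2).

## 2. General Component Separation

In this section $\Phi_1,\Phi_2$ are any two Parseval frames of a real Hilbert space. Given $S$, we solve
$$\text{(Sep)}\qquad (S_1^\star,S_2^\star)\in\operatorname{argmin}\ \|\Phi_1^TS_1\|_1+\|\Phi_2^TS_2\|_1\quad\text{subject to }S=S_1+S_2 .$$
If some decomposition has finite cost, a minimizer exists by weak lower semicontinuity. Our statements concern every minimizer.

### 2.1 Component Separation by $\ell_1$ Minimization

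For index sets $\mathcal S_1,\mathcal S_2$, the *joint concentration* [6] is the smallest $\kappa$ such that
$$\|1_{\mathcal S_1}\Phi_1^Th\|_1+\|1_{\mathcal S_2}\Phi_2^Th\|_1\le\kappa\big(\|\Phi_1^Th\|_1+\|\Phi_2^Th\|_1\big)$$
whenever both norms on the right are finite. The following is [6, Proposition 2.1], stated for the $\ell_1$ error.

**Proposition 1.** *Let $S=S_1^0+S_2^0$ be a decomposition of finite cost, and put $\delta=\sum_k\|1_{\mathcal S_k^c}\Phi_k^TS_k^0\|_1$. If $\kappa<1/2$, then*
$$\sum_k\|S_k^\star-S_k^0\|_2\le\sum_k\|\Phi_k^T(S_k^\star-S_k^0)\|_1\le\frac{2\delta}{1-2\kappa}.$$

*Proof.* The first inequality holds because the frames are Parseval. Let $h=S_1^\star-S_1^0=S_2^0-S_2^\star$. The triangle inequality, used separately on $\mathcal S_k$ and on its complement, gives
$$\|\Phi_k^TS_k^\star\|_1\ge\|\Phi_k^TS_k^0\|_1+\|\Phi_k^Th\|_1-2\|1_{\mathcal S_k}\Phi_k^Th\|_1-2\|1_{\mathcal S_k^c}\Phi_k^TS_k^0\|_1 .$$
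Sum over $k$ and use minimality. ∎

In [5, 6], $\kappa$ is bounded by the larger of the two cluster coherences
$$\mu_c(\mathcal S;\Phi,\Phi')=\sup_\mu\sum_{\lambda\in\mathcal S}|\langle\phi_\lambda,\phi'_\mu\rangle| .$$
That bound uses only the other frame's term on the right-hand side of the definition of $\kappa$. We will use both terms. The frame containing the cluster controls the mean, and the other frame controls the fluctuations.

### 2.2 Random Clusters

We need the contraction principle [13, Theorem 4.12]. Let $H:[0,\infty)\to[0,\infty)$ be convex and increasing, let $T\subset\mathbb R^n$ be bounded, and let $\epsilon_i$ be independent random signs. Then
$$\mathbb E\,H\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\epsilon_i|t_i|\Big|\Big)\le\mathbb E\,H\Big(\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|\Big).\tag{2}$$

**Proposition 2.** *Let $G$ be a real matrix with a finite set $I$ of rows and countably many columns. Suppose that all rows and columns have $\ell_2$ norm at most $1$, and that all entries have modulus at most $m$. Adjoin a zero row $*$. Let $X_1,\dots,X_n$ be independent random elements of $I\cup\{*\}$ with $\sum_i\mathbb P(X_i=\lambda)\le q$ for every $\lambda\in I$.*

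*Then for $t\ge1$, with probability at least $1-4|I|e^{-t}$,*
$$\sum_i|(Gv)_{X_i}|\le q\,\|Gv\|_1+8\big(\sqrt{qt}+mt\big)\|v\|_1\qquad\text{for all }v\in\ell_1 .$$

*Proof.* For fixed $v$, the left-hand side has expectation at most $q\|Gv\|_1$. It remains to bound
$$Z=\sup_{\|v\|_1\le1}\Big|\sum_i\Big(|(Gv)_{X_i}|-\mathbb E|(Gv)_{X_i}|\Big)\Big| .$$
Put $s=\big(4\max\{m,\sqrt{q/t}\}\big)^{-1}$ and $H(x)=\cosh(sx)-1$. Symmetrization with an independent copy of $(X_i)$, followed by (2) conditionally on $(X_i)$, gives
$$\mathbb EH(Z)\le\mathbb EH\Big(2\sup_{\|v\|_1\le1}\Big|\sum_i\epsilon_i|(Gv)_{X_i}|\Big|\Big)\le\mathbb EH\Big(4\sup_{\|v\|_1\le1}\Big|\sum_i\epsilon_i(Gv)_{X_i}\Big|\Big).$$
The last supremum equals $\sup_\mu|Y_\mu|$, where $Y_\mu=\sum_i\epsilon_iG_{X_i\mu}$.

Let $c_\mu=\sum_\lambda G_{\lambda\mu}^2$. Then $c_\mu\le1$ and $\sum_\mu c_\mu\le|I|$. We have $4sm\le1$, and $\cosh x\le1+x^2$ for $|x|\le1$. Hence
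$$\mathbb E\cosh(4sY_\mu)=\prod_i\mathbb E\cosh(4sG_{X_i\mu})\le e^{16s^2qc_\mu}\le e^{tc_\mu}\le1+c_\mu e^t .$$
Bounding the supremum over $\mu$ by a sum gives $\mathbb EH(Z)\le|I|e^t$. Since $H(2t/s)\ge e^{2t}/4$, Markov's inequality yields $\mathbb P(Z>2t/s)\le4|I|e^{-t}$. Finally, $2t/s\le8(\sqrt{qt}+mt)$. ∎

## 3. Geometric Separation of Pointlike and Curvelike Structures

### 3.1 Interaction of the Two Frames

Tile the plane by squares $Q$ of side $2^{-j/2}$, called *cells*, and put
$$w_Q(x)=\big(1+2^{j/2}\operatorname{dist}(x,Q)\big)^{-3},\qquad\text{so that}\qquad\sum_Qw_Q(x)\lesssim1 .$$
Let $\Phi=(\phi_\lambda)$ be either of our frames, with subband index set $I_j$ (that is, $\Lambda_j$ or $\Delta_j$). Let $\Phi'=(\phi'_\mu)$ be the other frame. Only elements $\phi'_\mu$ of scale $j+O(1)$ can have a nonzero inner product with an element indexed by $I_j$. Below, $\mu$ runs over these scales.

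**Lemma 1.** *The matrix*
$$G^Q_{\lambda\mu}=\frac{\langle\phi_\lambda,\phi'_\mu\rangle}{w_Q(x_\mu)},\qquad\lambda\in I_j,\ x_\lambda\in Q,$$
*has entries $O(2^{-j/4})$, and its rows and columns have $\ell_2$ norm $O(1)$.*

*Proof.* For a wavelet $\psi_\lambda$ and a directional element $\gamma_\eta$, both of scale $j+O(1)$, put $r_{\lambda\eta}=1+|D_\eta(x_\lambda-x_\eta)|$. Substituting $\xi=D_\eta\zeta$ gives
$$\langle\psi_\lambda,\gamma_\eta\rangle=c\,2^{3j_\eta/4-j_\lambda}\int\beta_\lambda(2^{-j_\lambda}D_\eta\zeta)\,\overline{\beta_\eta(\zeta)}\,e^{-i\langle D_\eta(x_\lambda-x_\eta),\zeta\rangle}\,d\zeta .$$
The amplitude has bounded support and bounded derivatives, so
$$|\langle\psi_\lambda,\gamma_\eta\rangle|\lesssim2^{-j/4}r_{\lambda\eta}^{-N}.\tag{3}$$

By the spacing assumption, for fixed $\eta$ there are $O(r^22^{j/2})$ wavelets with $r_{\lambda\eta}\le r$. For fixed $\lambda$ there are $O(r^22^{j/2})$ such directional elements, namely $O(r^2)$ in each of $O(2^{j/2})$ directions. Thus
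$$\sum_\lambda r_{\lambda\eta}^{-3}\lesssim2^{j/2},\qquad\sum_\eta r_{\lambda\eta}^{-3}\lesssim2^{j/2}.\tag{4}$$
If one of the two positions lies in $Q$, then $w_Q^{-1}$ at the other is $O(r_{\lambda\eta}^3)$. The claims follow from (3) with $N=5$ and (4). ∎

The same estimates show where cluster coherence stops.

**Proposition 3.** *Suppose the elements of $\Phi$ have norms bounded below. If $\mathcal S\subset I_j$ has all its positions in a fixed disc, then*
$$\mu_c(\mathcal S;\Phi,\Phi')\gtrsim2^{-7j/4}|\mathcal S| .$$

*Proof.* Let $J$ consist of the indices $\mu$ positioned within distance $1$ of the disc. Then $|J|\lesssim2^{2j}$. For $\lambda\in\mathcal S$, Parseval's identity, (3) and (4) give
$$\sum_{\mu\in J}|\langle\phi_\lambda,\phi'_\mu\rangle|^2=\|\phi_\lambda\|_2^2-o(1)\gtrsim1 .$$
Each inner product is $O(2^{-j/4})$, so $\sum_{\mu\in J}|\langle\phi_\lambda,\phi'_\mu\rangle|\gtrsim2^{j/4}$. Sum over $\lambda\in\mathcal S$ and average over $\mu\in J$. ∎

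### 3.2 Clusters of Significant Coefficients

For $K\ge1$, a point $x$ and a curve $\tau$, define
$$T_K(x)=\{\lambda\in\Lambda_j:\ |x_\lambda-x|\le K2^{-j}\},$$
$$T_K(\tau)=\big\{\eta\in\Delta_j:\ \exists t,\ \ |D_\eta(\tau(t)-x_\eta)|\le K,\ \ |\langle\tau'(t),e_\eta\rangle|\le K2^{-j/2}\big\}.$$
We call such a $t$ a *witness* for $\eta$. The clusters do not depend on amplitudes or densities. Write $u=|\cdot|^{-3/2}$ and $\rho\delta_\tau=\int\rho(t)\delta_{\tau(t)}\,dt$.

**Lemma 2.** *The following hold uniformly for $K\ge1$.*

*(i) Each cluster has $O(K^4)$ elements positioned in any one cell.*

*(ii) For every $N$,*
$$\sum_{\lambda\notin T_K(x)}|\langle u_j(\cdot-x),\psi_\lambda\rangle|\lesssim K^{-N}2^{j/2},\qquad\sum_{\eta\notin T_K(\tau)}|\langle(\rho\delta_\tau)_j,\gamma_\eta\rangle|\lesssim K^{-N}2^{3j/4}.$$
*The sums over all indices are $O(2^{j/2})$ and $O(2^{3j/4})$, respectively.*

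*(iii) If the occupancy is at most $p$, then each index belongs to the clusters of $O(K^5p)$ random objects in expectation.*

*Proof.* **Points.** The cluster has $O(K^2)$ elements, and a disc of radius $K2^{-j}$ is covered by $O(K^2)$ discs of radius $2^{-j}$. This gives (i) and (iii). Since $\hat u=c|\xi|^{-1/2}$, rescaling and integration by parts give
$$|\langle u_j(\cdot-x),\psi_\lambda\rangle|\lesssim2^{j/2}(1+2^j|x-x_\lambda|)^{-N},$$
and (ii) follows.

**Curves, part (i).** The derivative bounds allow us to split $\mathbb T$ into $O(1)$ intervals on which $\tau$ is uniformly bi-Lipschitz. They also show, by Taylor's formula, that the two witness inequalities persist, with $CK$ in place of $K$, when $t$ moves by at most $2^{-j/2}$.

Choose a $2^{-j/2}$-net of $O(2^{j/2})$ parameters $t_0$ in $\mathbb T$. Every $\eta\in T_K(\tau)$ satisfies the enlarged inequalities at some $t_0$. For fixed $t_0$, they leave $O(K)$ directions and $O(K^2)$ positions per direction. Hence
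$$|T_K(\tau)|\lesssim K^32^{j/2}.\tag{5}$$
If $x_\eta\in Q$, then $\tau(t_0)$ lies within $O(K2^{-j/2})$ of $Q$. This leaves $O(K)$ choices of $t_0$ and proves (i).

**Curves, part (ii).** Let $\eta\in\Delta_j$. Substitute $\xi=D_\eta\zeta$ and $t=2^{-j/2}z$, and put
$$y(z)=D_\eta(\tau(t)-x_\eta),\qquad\omega(z)=2^{j/2}|\langle\tau'(t),e_\eta\rangle| .$$
The coefficient is $O(2^{j/4})$ times
$$\iint B(z,\zeta)\,e^{-i\langle y(z),\zeta\rangle}\,d\zeta\,dz,\qquad B=\rho(2^{-j/2}z)\,\hat F(2^{-j}D_\eta\zeta)\,\overline{\beta_\eta(\zeta)} .$$
By (1), all derivatives of $B$ are bounded. Moreover, $|y'|\lesssim1+\omega$, and $y^{(k)}=O(1)$ for $k\ge2$.

Let $g=\langle y'(z),\zeta\rangle$. On the support of $B$,
$$g=2^{j_\eta-j/2}\langle\tau'(t),e_\eta\rangle\langle\zeta,e_\eta\rangle+O(1),\qquad\text{so}\qquad1+|g|\asymp1+\omega .$$
All derivatives of $g$ are therefore $O(1+|g|)$ there. The operator $(1+g^2)^{-1}(1+ig\,\partial_z)$ reproduces the exponential, and its coefficients, with all their derivatives, are $O((1+\omega)^{-1})$.

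Integrate by parts $N$ times with this operator; there are no boundary terms. Then integrate by parts in $\zeta$. We obtain
$$|\langle(\rho\delta_\tau)_j,\gamma_\eta\rangle|\lesssim2^{j/4}\int(1+\omega(z))^{-N}(1+|y(z)|)^{-N-2}\,dz .$$
On each of the $O(1)$ bi-Lipschitz intervals we have $|y(z)-y(z')|\gtrsim|z-z'|$. Hence $\int(1+|y|)^{-2}\,dz\lesssim1$, and every coefficient is $O(2^{j/4})$.

If $\eta\notin T_K(\tau)$, then $\max\{|y|,\omega\}>K$ everywhere, so the coefficient is $O(K^{-N}2^{j/4})$. Summing over the sets $T_{2^{k+1}K}(\tau)\setminus T_{2^kK}(\tau)$, $k\ge0$, and using (5) proves (ii).

**Curves, part (iii).** Fix $\eta$. At a witness $t$, a unit normal of $\tau$ lies within $O(K2^{-j/2})$ of $e_\eta$. We can therefore choose $O(K)$ unit vectors $e'$ in that range, independently of $\tau$, such that one of them always satisfies $|\langle\tau'(t),e'\rangle|\le2^{-j/2}$.

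For each such $e'$ we have $|D_{j,e'}(\tau(t)-x_\eta)|\lesssim K^2$. This ellipse is covered by $O(K^4)$ unit ellipses of direction $e'$. Thus $\eta\in T_K(\tau)$ forces $\tau$ to pass through one of $O(K^5)$ fixed boxes. ∎

### 3.3 Wavelet-Curvelet and Wavelet-Shearlet Dictionaries

Apply (Sep) to $S=f_j$. Denote the wavelet component by $W_j$, and the curvelet or shearlet component by $V_j$.

**Theorem 1.** SEPARATION OF CROWDED CONFIGURATIONS. *For every $N\ge1$ there are constants $c,C>0$ with the following property. Let the frames and objects be as in Sections 1.3 and 1.4, with occupancy at most $p$ at scale $j\ge1$. Suppose that*
$$\vartheta:=\sqrt{pj}+(n_0+j)\,2^{-j/4}\le c .$$
*Then, with probability at least $1-2^{-Nj}$,*
$$\|\Phi_1^T(W_j-\mathcal P_j)\|_1+\|\Phi_2^T(V_j-\mathcal C_j)\|_1\le C\vartheta^N\Big(2^{j/2}\sum_i|a_i|+2^{3j/4}\sum_i|b_i|\Big),\tag{6}$$
*simultaneously for all amplitudes, all densities, and all choices of the $n_0$ further objects.*

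*In particular, fix $\varepsilon>0$ and suppose that $p\lesssim2^{-\varepsilon j}$ and $n_0\le2^{(1/4-\varepsilon)j}$. Then for large $j$, with the same probability and uniformity,*
$$\|W_j-\mathcal P_j\|_2+\|V_j-\mathcal C_j\|_2\le2^{-Nj}M.\tag{7}$$

*Proof.* Smallness of $\vartheta$ forces $j$ to be large and $p\le1$. Let $1\le K\le2^{j/4}$. Let $\mathcal S_1$ be the union of the clusters $T_K(x_i)$, and $\mathcal S_2$ the union of the clusters $T_K(\tau_i)$. We show that $\kappa\lesssim K^9\vartheta$ with the stated probability.

The two frames are handled by the same argument. Let $\Phi,\Phi'$ be as in Section 3.1, and let $T_i$ be the clusters in $\Phi$ of the random objects.

*Step 1: Random objects.* By Lemma 2(i), each $T_i$ has at most $L\lesssim K^4$ elements in any cell. Fix an ordering of the indices. For a cell $Q$ and $k\le L$, let $X_i^{Q,k}$ be the $k$-th element of $T_i$ positioned in $Q$, or $*$ if there is none.

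For fixed $Q$ and $k$, these variables are independent in $i$. By Lemma 2(iii), they satisfy the hypothesis of Proposition 2 with $q=O(K^5p)$. By Lemma 1, that proposition applies to a constant multiple of $G^Q$, with $m=2^{-j/4}$. We take $t=(N+4)j$.

All clusters are positioned in a fixed disc, and the cells meeting it contain $O(2^{2j})$ indices of $I_j$. The probability of failure for any $Q$, any $k$, or either frame is therefore
$$O(K^42^{2j}e^{-t})\le2^{-Nj}.$$

Assume that no failure occurs. Let $h$ have summable coefficients in both frames, and put $v_\mu=w_Q(x_\mu)\langle h,\phi'_\mu\rangle$. Parseval's identity gives $(G^Qv)_\lambda=\langle h,\phi_\lambda\rangle$. With the convention $\phi_*=0$, we get
$$\sum_i|\langle h,\phi_{X_i^{Q,k}}\rangle|\le q\sum_{x_\lambda\in Q}|\langle h,\phi_\lambda\rangle|+C\big(\sqrt{qt}+2^{-j/4}t\big)\sum_\mu w_Q(x_\mu)|\langle h,\phi'_\mu\rangle| .$$
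Summing over $k$ and $Q$, and using $\sum_Qw_Q\lesssim1$, we obtain
$$\|1_{\bigcup T_i}\Phi^Th\|_1\lesssim K^9p\,\|\Phi^Th\|_1+K^7\big(\sqrt{pj}+j2^{-j/4}\big)\|\Phi'^Th\|_1 .\tag{8}$$

*Step 2: Arbitrary objects.* Let $T$ be the cluster of any single object. It has at most $L$ elements per cell, and the entries of $G^Q$ are $O(2^{-j/4})$. Hence, deterministically,
$$\|1_T\Phi^Th\|_1\lesssim L2^{-j/4}\sum_Q\sum_\mu w_Q(x_\mu)|\langle h,\phi'_\mu\rangle|\lesssim K^42^{-j/4}\|\Phi'^Th\|_1 .\tag{9}$$

*Step 3: Conclusion.* Adding (8) for both frames and at most $n_0$ copies of (9) gives $\kappa\le C'K^9\vartheta$. We may assume $C'\ge1$. Choose $K=(4C'\vartheta)^{-1/9}$. This lies in $[1,2^{j/4}]$ if $c$ is small, and it gives $\kappa\le1/4$.

The complement of $\mathcal S_k$ lies in the complement of each individual cluster. Lemma 2(ii) therefore yields
$$\delta\lesssim K^{-9N}\Big(2^{j/2}\sum|a_i|+2^{3j/4}\sum|b_i|\Big).$$
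Proposition 1 now proves (6). Under the additional assumptions, $\vartheta\le2^{-\varepsilon'j}$ for some $\varepsilon'>0$ and large $j$. Applying (6) with a larger $N$ gives (7). ∎

By Lemma 2(ii), the bracket in (6) bounds the cost of the true decomposition up to a constant. The $\ell_1$ error relative to that bracket tends to zero as soon as $p=o(1/j)$ and $n_0=o(2^{j/4})$.

**Corollary 1.** *In the uniform model, fix $\varepsilon>0$ and $N\ge1$, and suppose that*
$$n\le2^{(2-\varepsilon)j},\qquad n'\le2^{(3/2-\varepsilon)j},\qquad n_0\le2^{(1/4-\varepsilon)j}.$$
*Then, for large $j$, estimate (7) holds with probability at least $1-2^{-Nj}$, simultaneously for all amplitudes and densities.*

*If moreover $n\ge1$, $n_0=0$, and all amplitudes have modulus in $[1,2]$, then with probability $1-O(2^{-\varepsilon j/2})$,*
$$\frac{\|W_j-\mathcal P_j\|_2+\|V_j-\mathcal C_j\|_2}{\|\mathcal P_j\|_2+\|\mathcal C_j\|_2}\le2^{-Nj}.$$

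*Proof.* A point falls in a given disc of radius $2^{-j}$ with probability $O(2^{-2j})$.

Suppose a curve passes through the box $(x,e)$. Then the same inequalities hold, up to constants, at one of $O(2^{j/2})$ net parameters $t_0$. For fixed $t_0$, the condition on the tangent has probability $O(2^{-j/2})$. Given the rotation, the condition on the position has probability $O(2^{-3j/2})$. Thus
$$p\lesssim n2^{-2j}+n'2^{-3j/2},$$
and Theorem 1 applies.

For the second claim, note that with probability $1-O(2^{-\varepsilon j/2})$ no other point lies within $2^{-(1-\varepsilon/4)j}$ of $x_1$. We have $\|u_j\|_2^2\asymp2^j$ and
$$|\langle u_j(\cdot-x_i),u_j(\cdot-x_1)\rangle|\lesssim2^j(1+2^j|x_i-x_1|)^{-N}$$
for every $N$. Testing $\mathcal P_j$ against $u_j(\cdot-x_1)$ therefore gives $\|\mathcal P_j\|_2\gtrsim2^{j/2}$. Since $M\lesssim2^{2j}$, the claim follows from (7) with a larger $N$. ∎

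For $n=n'=0$ no randomness is involved. Theorem 1, together with the same lower bound on $\|\mathcal P_j\|_2$, then recovers Theorems 1 and 3 of [5] for our frames and a smooth regular curve, with rate $O(2^{-Nj})$.

The occupancy condition also covers strongly concentrated models. For example, place $n$ points independently and uniformly in the parameter of one fixed curve. Then $p\lesssim n2^{-j}$. So $2^{(1-\varepsilon)j}$ points are separated from the filament on which they lie.

### 3.4 Optimality of the Exponents

We now show that, just above these exponents, each type of object can imitate the other.

Consider the following instance of the uniform model. The points are uniform in $[-2,2]^2$. The curves are unit segments with uniform midpoints in $[-2,2]^2$ and independent uniform directions.

Let $\mathcal P^0=u$, and let $\mathcal C^0=\rho\delta_\tau$ be the horizontal unit segment centred at $0$ with a fixed nonzero smooth density. Plancherel's theorem gives $\|\mathcal P_j^0\|_2\asymp\|\mathcal C_j^0\|_2\asymp2^{j/2}$.

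**Theorem 2.** OPTIMALITY. *Fix $\varepsilon>0$ and $N\ge1$. In this model, for large $j$, each of the following holds with probability at least $1-2^{-Nj}$.*

*(a) If $n\ge2^{(2+\varepsilon)j}$, there are amplitudes of total mass $O(2^{j/2})$ such that $\|\mathcal P_j-\mathcal C_j^0\|_2\le2^{-Nj}$. Applied to the purely pointlike image $\mathcal P_j$, (Sep) returns $\|W_j\|_2\le2^{-Nj}$.*

*(b) If $n'\ge2^{(3/2+\varepsilon)j}$, there are amplitudes of total mass $O(2^{j/2})$, and densities satisfying (1) with absolute constants $A_k$, such that $\|\mathcal C_j-\mathcal P_j^0\|_2\le2^{-Nj}$. Applied to the purely curvelike image $\mathcal C_j$, (Sep) returns $\|V_j\|_2\le2^{-Nj}$.*

In both cases (Sep) assigns essentially the whole image to the wrong component. No other method can separate both an object and its imitation from subband data known only to accuracy $2^{-Nj}$.

The proof uses local polynomial reproduction, a standard device in scattered data approximation [16].

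**Lemma 3.** *For every integer $R\ge1$ there is an integer $L$ with the following property. Let $\Omega\subset\mathbb R^2$ be a finite union of grid squares of side $h$. Divide each square into $L^2$ equal subsquares, and suppose that each subsquare contains a node $y_i$. Let $\varphi$ be a smooth function on $\Omega$ with values in a Banach space, whose derivatives of order $R$ have norm $O(1)$.*

*Then for every finite real measure $\nu$ on $\Omega$ there are real weights $c_i$ with*
$$\sum_i|c_i|\lesssim_R\|\nu\|,\qquad\Big\|\int\varphi\,d\nu-\sum_ic_i\varphi(y_i)\Big\|\lesssim_Rh^R\|\nu\| .$$

*Proof.* Rescale a square to the unit square, and fix an $R\times R$ tensor grid in it. Interpolation on this grid by polynomials of degree less than $R$ in each variable is uniquely solvable. If $L$ is large, we can choose nodes so close to the grid points that interpolation remains uniquely solvable, with uniformly bounded Lagrange functions $\ell_i$.

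These functions reproduce the Taylor polynomial of degree $R-1$. Hence $\|\varphi(y)-\sum_i\ell_i(y)\varphi(y_i)\|\lesssim h^R$ on the square. Let $c_i$ be the integral of $\ell_i$ against $\nu$ over that square. ∎

*Proof of Theorem 2.* We may assume $\varepsilon\le1$. Take $h\asymp2^{-\varepsilon j/3}$, and take $R$ large in terms of $N$ and $\varepsilon$. Choose a real radial $\widetilde F\in C_c^\infty(\mathbb R^2\setminus\{0\})$ equal to $1$ on the support of $\hat F$.

*Construction for (a).* Define $g$ by
$$\hat g=\widetilde F(2^{-j}\cdot)\,\hat{\mathcal C}^0/\hat u .$$
Then $\mathcal C_j^0=\int g(x)\,u_j(\cdot-x)\,dx$. The function $g$ is the convolution of $\mathcal C^0$ with $2^{5j/2}k(2^j\cdot)$, where $k$ is a fixed Schwartz function. So $\|g\|_1\lesssim2^{j/2}$, and the mass of $g$ outside $[-2,2]^2$ is $O(2^{-Rj})$.

In the variable $y=2^jx$, the map $\varphi(y)=u_j(\cdot-2^{-j}y)$ has bounded derivatives in $L^1(\mathbb R^2)$. Choose $h$ so that the rescaled square is a union of grid squares. Each subsquare in Lemma 3 is empty with probability at most
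$$\exp(-c\,n2^{-2j}h^2)\le\exp(-c\,2^{\varepsilon j/3}),$$
and there are $O(2^{3j})$ subsquares. With the required probability, Lemma 3 therefore gives amplitudes of total mass $O(2^{j/2})$ such that $e=\mathcal P_j-\mathcal C_j^0$ satisfies
$$\|e\|_1\lesssim2^{j/2}h^R.\tag{10}$$

*Construction for (b).* Define $k$ by $\hat k=\widetilde F(2^{-j}\cdot)\,\hat u$, so that $\mathcal P_j^0=F_j\star k$. Let $e_\theta=(\cos\theta,\sin\theta)$, and let $\delta_{\theta,s}$ be arc length on the line $\langle x,e_\theta\rangle=s$. Fourier inversion in polar coordinates, that is, filtered backprojection, gives
$$k=\int_0^\pi\!\!\int_{\mathbb R}q(s)\,\delta_{\theta,s}\,ds\,d\theta,\qquad q(s)=2^{3j/2}q_0(2^js),$$
with a fixed real Schwartz function $q_0$. In particular, $\|q\|_1\lesssim2^{j/2}$.

Fix a smooth radial function $\chi$, supported in the unit disc and equal to $1$ near $0$. Put $\chi^{(j)}=\chi(2^{j/2}\cdot)$. Since $k$ decays rapidly at scale $2^{-j}$, we have $\|k-\chi^{(j)}k\|_1=O(2^{-Rj})$. Up to such an error,
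$$\mathcal P_j^0=\int_0^\pi\!\!\int_{|s|\le2^{-j/2}}q(s)\,\varphi(\theta,s)\,ds\,d\theta,\qquad\varphi(\theta,s)=F_j\star\big(\chi^{(j)}\delta_{\theta,s}\big).$$
Explicitly, with $z=se_\theta+te_\theta^\perp$,
$$\varphi(\theta,s)=\int\chi^{(j)}(z)\,F_j(\cdot-z)\,dt .$$
The factor $\chi^{(j)}(z)$ does not depend on $\theta$. On its support, all $\theta$-derivatives of $z$ are $O(2^{-j/2})$. Each derivative of $F_j$ costs a factor $2^j$ in $L^1$. Therefore
$$\|\partial_\theta^a\partial_s^b\varphi\|_1\lesssim2^{ja/2+jb},$$
and Lemma 3 applies in the variables $(2^{j/2}\theta,2^js)$.

As nodes we use the line parameters of those segments whose midpoint lies within $1/4$ of $se_\theta$. Such a segment contains the support of $\chi^{(j)}\delta_{\theta,s}$ in its interior. This measure is thus of the form $\rho_i\delta_{\tau_i}$, and $\rho_i=\chi^{(j)}\circ\tau_i$ satisfies (1).

A given segment supplies a node in a given subsquare with probability $\gtrsim h^22^{-3j/2}$. Since $n'h^22^{-3j/2}\gtrsim2^{\varepsilon j/3}$, all subsquares contain nodes with the required probability. Lemma 3 gives amplitudes of total mass $O(2^{j/2})$ such that $e=\mathcal C_j-\mathcal P_j^0$ satisfies (10).

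*The output of (Sep).* In both cases the spectrum of $e$ lies in the support of $\hat F_j$. Hence
$$\|e\|_2\le\|\Phi_1^Te\|_1\le\|e\|_1\sup_x\sum_{\lambda\in\Lambda_j}|\psi_\lambda(x)|\lesssim2^j\|e\|_1\lesssim2^{-(N+1)j}$$
for $R$ large. This proves the two approximation statements.

Now apply Proposition 1 with $(S_1^0,S_2^0)=(e,\mathcal C_j^0)$ in case (a), and with $(S_1^0,S_2^0)=(\mathcal P_j^0+e,0)$ in case (b). Use only the cluster of the single object $\mathcal C^0$ or $\mathcal P^0$, with $K=2^{j/20}$. By (9), $\kappa\to0$. By Lemma 2(ii) and the bound on $e$, $\delta\lesssim2^{-(N+1)j}$. The bounds on $W_j$ and $V_j$ follow. ∎

## 4. Conclusion

We considered the $\ell_1$ separation procedure of Donoho and Kutyniok for images in which the number of singularities grows with the resolution. For smooth band-limited frames and independently placed objects, success is guaranteed by a local quantity: the expected number of points per pixel and of curves per phase-space box. Once this occupancy is polynomially small, the error is superpolynomially small relative to the total mass, for all amplitudes and signs. In the uniform model this permits $2^{(2-\varepsilon)j}$ points and $2^{(3/2-\varepsilon)j}$ curves, and neither exponent can be raised.

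Three questions remain open.

- The $\ell_1$ estimate (6) requires occupancy below a constant times $1/j$. We do not know whether the factor $j$ is needed.
- Our $L^2$ estimate requires the polynomial margin $2^{-\varepsilon j}$.
- Theorem 2 uses specially chosen amplitudes and, for curves, densities that vary over lengths $2^{-j/2}$. It does not determine the threshold for equal amplitudes or constant densities.
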